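# Nonsingular Semidefinite Programs of Polynomial Size and Their Application to $H_\infty$ Control

Claude

*Autonomous unpublished manuscript*

The standard semidefinite program (SDP) for $H_\infty$ control is singular whenever the plant has a stable invariant zero, and a tiny change of its coefficient matrices can then make its optimal value jump. We show that this defect belongs to the formulation. For each choice of dimensions we construct a single SDP of polynomial size, with data affine in the plant matrices, that is nonsingular at every regular plant and whose optimal value there is the optimal $H_\infty$ output feedback performance. Regularity means the classical assumptions of Riccati-based design. It allows stable zeros, and its rank conditions cannot be dropped. The proof rests on two general results. First, a bounded number of rounds of nonsingular SDPs, each supplying coefficients to the next, can be merged into one nonsingular SDP with polynomial overhead. Second, a strictly feasible SDP built from dissipation inequalities of regular systems becomes nonsingular after an explicit lifting, provided its remaining variables are bounded on level sets.

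**Keywords:** Semidefinite programming, strict feasibility, sensitivity, dissipation inequality, H-infinity feedback control problem

2020 Mathematical subject classification: 90C22, 90C31, 93B36

## 1. Introduction

### 1.1. A singular SDP and its reformulation

We write a primal SDP and its dual as

$$\sup_y\Big\{b^Ty : A_0-\sum_{k=1}^m y_kA_k\succeq0\Big\}, \tag{P}$$

$$\inf_X\{A_0\bullet X : A_k\bullet X=b_k\ (k=1,\dots,m),\ X\succeq0\}, \tag{D}$$

where $A_k\in\mathbb S^n$. The *size* is $n+m$. The SDP is *nonsingular* if (P) and (D) are strictly feasible and $A_1,\dots,A_m$ are linearly independent.

Consider the plant

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y_{\rm m}=C_2x+D_{21}w. \tag{1}$$

Let $\gamma^*$ be the infimum of the $H_\infty$ norm from $w$ to $z$ over internally stabilizing controllers that measure $y_{\rm m}$. Let $\gamma^*_{\rm sf}$ be the infimum over stabilizing state feedbacks. Both are optimal values of well-known SDPs [4, 5]. Sekiguchi and Waki [8] studied the state feedback SDP for

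$$\left(\begin{array}{c|c|c}A&B_1&B_2\\\hline C_1&D_{11}&D_{12}\end{array}\right)=
\left(\begin{array}{cc|cc|c}-1&-1&-1&-1&0\\1&0&-1&0&1\\\hline2&-1&-1&0&2\\-1&2&-1&0&-1\end{array}\right). \tag{2}$$

Here $\gamma^*_{\rm sf}=\sqrt5$, but an arbitrarily small change of one coefficient of the SDP turns this value into $\sqrt2$. The cause is the stable invariant zero $-1$, which destroys dual strict feasibility.

Facial reduction repairs each such instance separately. However, it has to decide which zeros are present, and its output changes dimension under arbitrarily small changes of the plant [8, Table 3]. This raises the question whether one formulation can be nonsingular for all these plants at once.

A *linear family* is an SDP whose data are affine functions, with rational coefficients, of a parameter $t\in\mathbb R^d$. It *represents* $f:\Theta\to\mathbb R$, where $\Theta\subset\mathbb R^d$, if for each $t\in\Theta$ it is nonsingular and has optimal value $f(t)$.

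A system $(A,B,C,D)$ is *regular* if

- $(A,B)$ is stabilizable,
- $D$ has full column rank, and
- $\begin{pmatrix}A-\mathrm i\omega I&B\\C&D\end{pmatrix}$ has full column rank for every $\omega\in\mathbb R$.

The plant (1) is *regular* if both

$$\Sigma_1=(A,B_2,C_1,D_{12}),\qquad \Sigma_2=(A^T,C_2^T,B_1^T,D_{21}^T)$$

are regular. These are the usual assumptions of Riccati-based design [16].

**Theorem 1.1.** *Fix the dimensions of $x,w,u,z,y_{\rm m}$, and let $N$ be their sum. There is a linear family of size polynomial in $N$, whose parameters are the entries of the matrices in (1), that represents $\gamma^*$ on the set of all regular plants. The same holds for $\gamma^*_{\rm sf}$ on the set of plants with $\Sigma_1$ regular.*

The family depends only on the dimensions. It contains no large constant tuned to the plant, and it requires no preprocessing.

### 1.2. Contribution and literature

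The main contribution is Theorem 1.1. We obtain it from two results that are not specific to $H_\infty$ control.

The first is a composition theorem (Theorem 3.1). Optimal values of nonsingular SDPs may be inserted into the coefficient matrices of another nonsingular SDP, and the outcome is again represented by one linear family. The overhead is polynomial for a bounded number of rounds.

The second is a lifting theorem (Theorem 3.6) for SDPs built from dissipation inequalities. It replaces each storage matrix by a storage matrix for a larger system, all of whose states can be reached from zero. For $H_\infty$ output feedback it gives an explicit nonsingular SDP whose matrix variables have orders $n_x(n_z+1)$ and $n_x(n_w+1)$, where $n_x,n_z,n_w$ are the dimensions of $x,z,w$. Its data come from two linear-quadratic Riccati equations that do not involve $\gamma$. No zeros are computed and no ranks are decided.

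The lifted SDP is the formulation intended for computation. The polynomial in Theorem 1.1 has large degree, and we report no numerical experiments.

The closest earlier work is as follows. Sekiguchi and Waki [8] give sufficient conditions for continuity of the value of a singular SDP, in terms of minimal faces and ranks. Waki and Sebe [12] characterize singularity of the state feedback SDP by invariant zeros and reduce it. Waki, Ebihara and Sebe [11] reduce the single-input single-output problem with output feedback. Scherer [7] treats the zero structure in the Riccati setting. These reductions depend on the zeros of the individual plant.

Continuity of $\gamma^*$ at regular plants is classical; see Smith [9]. What is new here is a fixed nonsingular SDP that computes it.

Several tools are borrowed. Homogenizing a linear matrix inequality is part of the standard calculus of conic representations [1]. Tarasov and Vyalyi [10] simulate arithmetic circuits on fixed numbers by SDPs. The link between controllability and dual strict feasibility in $H_\infty$ analysis is known [15]. Our lifting combines the orthogonal projection of linear-quadratic theory, which also underlies the operator formula of Feintuch and Francis [3], with latent-variable representations in the spirit of Willems and Trentelman [14].

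Section 2 collects preliminaries. Section 3 proves the two general theorems and combines them. Section 4 applies them to $H_\infty$ control.

## 2. Preliminaries on nonsingular SDPs and regular systems

**Lemma 2.1.** *An SDP is nonsingular if and only if*

*(N1) (P) is strictly feasible, and*

*(N2) $y=0$ is the only vector with $\sum_ky_kA_k\preceq0$ and $b^Ty\ge0$.*

*Proof.* Suppose the SDP is nonsingular and $X\succ0$ is feasible in (D). For $y$ as in (N2), we have $0\le b^Ty=(\sum_k y_kA_k)\bullet X\le0$. Hence $\sum_ky_kA_k=0$ and $y=0$.

Conversely, (N2) applied to $\pm y$ gives linear independence. Therefore $\{(A_k\bullet X)_k:X\succ0\}$ is an open convex cone. If it did not contain $b$, a separating vector would violate (N2). □

We use the following standard facts [2, 6]. For a nonsingular SDP, the values of (P) and (D) are equal and attained. Nonsingular data form an open set, and the optimal value is locally Lipschitz on it.

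We also use *Finsler's lemma*: if a quadratic form $\Phi_0$ is positive semidefinite and $\Phi_1$ is positive definite on the kernel of $\Phi_0$, then $\Phi_0+\varepsilon\Phi_1$ is positive definite for small $\varepsilon>0$.

Let $(A,B,C,D)$ be regular and put $R=D^TD$. By [16, Chapter 13], there is a unique symmetric matrix $P$, the stabilizing Riccati solution, with the following property. If

$$F=-R^{-1}(B^TP+D^TC),\qquad A_F=A+BF,\qquad C_F=C+DF,$$

then $A_F$ is Hurwitz and

$$A_F^TP+PA_F+C_F^TC_F=0,\qquad B^TP+D^TC_F=0. \tag{3}$$

The variational description of $P$ below goes back to Willems [13]. We need its nonsingularity.

**Lemma 2.2.** *For a regular system and $W\succ0$, the SDP*

$$\sup_{Q}\{W\bullet Q:\ 2x^TQ(Ax+Bu)+|Cx+Du|^2\ge0\ \text{ for all }x,u\},$$

*with $Q$ symmetric, is nonsingular and has optimal value $W\bullet P$.*

*Proof.* Put $Q=P-\Delta$ and $u=Fx+v$. By (3), the quadratic form equals

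$$|Dv|^2-2x^T\Delta(A_Fx+Bv).$$

Thus $\Delta=0$ is feasible. Setting $v=0$ shows that every feasible $\Delta$ satisfies $A_F^T\Delta+\Delta A_F\preceq0$, so $\Delta\succeq0$. This gives the optimal value.

If $A_F^TK+KA_F=-I$, then $\Delta=\varepsilon K$ is strictly feasible for small $\varepsilon>0$ by Finsler's lemma. Finally, a direction $Q$ as in (N2) satisfies $A_F^TQ+QA_F\succeq0$ and $W\bullet Q\ge0$. The first inequality gives $Q\preceq0$, and the second then gives $Q=0$. □

## 3. Main results

### 3.1. Main results I: Composition of nonsingular SDPs

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $s\ge2$, and let $f_1,\dots,f_s:\Theta\to\mathbb R$ be arranged in levels $1,\dots,\ell$. Suppose that each $f_i(t)$ is the optimal value of an SDP of size at most $s$ such that*

1. *its data are affine functions, with rational coefficients, of $t$ and of the values $f_j(t)$ of lower level;*
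2. *it is nonsingular for every $t\in\Theta$.*

*Then each $f_i$ is represented on $\Theta$ by a linear family of size at most $s^{c\ell}$.*

The difficulty is to multiply a variable by the optimal value of another SDP. Imposing the optimality conditions of that SDP would destroy strict feasibility. We use one-sided bounds instead, and for this we first work with nonnegative variables.

A *positive family* is a linear family of the form

$$\sup\Big\{b^Ty:\ y\ge0,\ A_0-\sum_ky_kA_k\succeq0\Big\}.$$

It is an instance of (P). In this subsection we measure its size by $m+n$ without counting the constraint $y\ge0$, which changes the size by at most a factor of two.

Let $\nu(f)$ be the least $N$ such that both $f$ and $-f$ are represented on the domain of $f$ by positive families of size at most $N$.

**Lemma 3.2.**

1. *If a positive family of size $N$ represents $f$, then $\nu(f)\le2N^2$.*
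2. *For nonzero rational $\alpha,\beta$, we have $\nu(\alpha f+\beta g)\le\nu(f)+\nu(g)$.*
3. *If $h(t)$ is affine with rational coefficients, then $\nu$ is bounded by an absolute constant for $h$ and for $h_\pm=1+\max(\pm h,0)$.*

*Proof.* 1. By duality,

$$-f=\sup\{-A_0\bullet X:\ X\succeq0,\ A_k\bullet X\ge b_k\ (k=1,\dots,m)\},$$

and this problem is strictly feasible. As coordinates of $X$, use the numbers $v^TXv$ with $v=e_i$ or $v=e_i+e_j$ for $i<j$. They are nonnegative when $X\succeq0$ and positive when $X\succ0$. So the problem is a positive family satisfying (N1).

For (N2), suppose $X\succeq0$, $A_k\bullet X\ge0$ for $k\ge1$, and $A_0\bullet X\le0$. A strictly feasible $y$ of the original family gives $(A_0-\sum_ky_kA_k)\bullet X\le0$. Hence $X=0$.

2. Scale the objectives and take direct sums.

3. We have $h_\pm=\sup\{\pm h\,y_1+y_2:0\le y_1,y_2\le1\}$ and $h=h_+-h_-$. □

The next lemma is the key step.

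**Lemma 3.3.** *Let $g=(g_1,\dots,g_J):\Theta\to\mathbb R^J$, and let $f$ be defined on $g(\Theta)$. Then*

$$\nu(f\circ g)\le3J\,\nu(f)\max_j\nu(g_j).$$

*Proof.* Let $h$ be one of the functions $\pm g_j$, and let

$$h(t)=\sup\Big\{\beta^Tu:\ u\ge0,\ G_0-\sum_lu_lG_l\succeq0\Big\}$$

be a positive family representing it. For $\lambda\ge0$, consider the system

$$u\ge0,\qquad\lambda G_0-\sum_lu_lG_l\succeq0. \tag{4}$$

It has three properties.

- Every solution satisfies $\beta^Tu\le\lambda h(t)$, and equality is attained.
- If $\lambda>0$, there are strict solutions with $\beta^Tu$ arbitrarily close to $\lambda h(t)$.
- If $\lambda=0$, equality holds only for $u=0$, by (N2).

Now take a positive family representing $f(\tau)$. Put $y_0=1$, and collect its objective and its slack in one block diagonal matrix:

$$M(\tau,y)=\operatorname{diag}\Big(b(\tau)^Ty,\ A_0(\tau)-\sum_{k\ge1}y_kA_k(\tau)\Big)=\sum_{k=0}^my_k\Big(M_{k0}+\sum_{j=1}^J\tau_jM_{kj}\Big).$$

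For $j\ge1$, write $M_{kj}=M_{kj}^+-M_{kj}^-$, where $M_{kj}^-$ is a multiple of the identity large enough that both $M_{kj}^\pm$ are positive definite.

For each $k=0,\dots,m$, each $j\geq 1$ and each sign, introduce a separate copy of (4) with $h=\pm g_j$ and $\lambda=y_k$. Denote the expression $\beta^Tu$ of this copy by $\mu_{kj}^\pm$. Define

$$\widetilde M=\sum_ky_kM_{k0}+\sum_{k,j}\big(\mu_{kj}^+M_{kj}^++\mu_{kj}^-M_{kj}^-\big).$$

The new SDP maximizes the first diagonal entry of $\widetilde M$, subject to $y\ge0$, all the copies of (4), and positive semidefiniteness of the second block of $\widetilde M$. It is a positive family in $t$, and its size satisfies the stated bound.

Since $\mu_{kj}^\pm\le\pm g_j(t)y_k$, the copies of (4) imply

$$\widetilde M\preceq M(g(t),y). \tag{5}$$

Equality can be attained for every $y\ge0$. Hence the optimal value is $f(g(t))$.

To obtain (N1), take a strictly feasible $y$ of the family for $f$. Then choose strict solutions of the copies that nearly attain equality in (5).

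To check (N2), replace $y_0$ by $0$ and suppose that $y\ge0$, the copies hold, and $\widetilde M\succeq0$. Inequality (5) remains valid with $y_0=0$, so (N2) for $f$ gives $y=0$. Then every $\mu_{kj}^\pm\le0$. Since $\widetilde M\succeq0$ and $M_{kj}^\pm\succ0$, every $\mu_{kj}^\pm$ vanishes. Thus $u=0$ in every copy.

The same construction applies to $-f$. □

**Lemma 3.4.** *For each of the following functions, $\nu$ is bounded by a fixed polynomial in $L$:*

1. *an entry of a product of at most $L$ matrices, each with at most $L$ rows and columns and with entries affine in $t$ with rational coefficients;*
2. *a coefficient of the characteristic polynomial of an $L\times L$ matrix;*
3. *an entry of the inverse of a positive definite $L\times L$ matrix.*

*Proof.* 1. For entrywise positive matrices $N_1,\dots,N_L$, the $(i,j)$ entry of $N_L\cdots N_1$ is

$$\sup\{y^L_i:\ 0\le y^l\le N_ly^{l-1}\ (l=1,\dots,L)\},\qquad y^0=e_j.$$

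This is a positive family in the entries of the $N_l$. The choice $y^l=\frac12N_ly^{l-1}$ gives (N1), and (N2) follows by induction from $y^0=0$.

Replace a general factor $M$ by $\begin{pmatrix}M_+&M_-\\M_-&M_+\end{pmatrix}$, with $M_\pm$ defined entrywise as in Lemma 3.2. The product of these matrices has the form $\begin{pmatrix}U&V\\V&U\end{pmatrix}$, and $U-V$ is the original product. Now apply Lemmas 3.2 and 3.3.

2. The Faddeev–LeVerrier recursion

$$H_0=I,\qquad c_k=-\operatorname{tr}(MH_{k-1})/k,\qquad H_k=MH_{k-1}+c_kI$$

gives $\det(\lambda I-M)=\lambda^L+\sum_kc_k\lambda^{L-k}$. Each step is a linear map of $H_{k-1}$ with coefficients linear in $M$. So part 1 applies to the $c_k$ and to the entries of the $H_k$.

3. We have $M^{-1}=(-1)^{L+1}H_{L-1}/\det M$. For $\delta>0$, the positive family $\sup\{y:y\ge0,\ \delta y\le1\}$ represents $1/\delta$. Apply Lemma 3.3 and part 1. □

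We now remove the restriction to nonnegative variables.

**Lemma 3.5.** *Let $\operatorname{val}(A_0,\dots,A_m,b)$ be the optimal value of (P), as a function on the set of nonsingular data. Then $\nu(\operatorname{val})$ is bounded by a fixed polynomial in $n+m$.*

*Proof.* Let $G=(A_k\bullet A_l)_{k,l\ge1}\succ0$ and $\kappa=1+\operatorname{tr}G^{-1}$. Write $Z(y)=A_0-\sum_ky_kA_k$, and use the Frobenius norm. Every feasible $y$ satisfies

$$|y|\le\sqrt{\operatorname{tr}G^{-1}}\,\|A_0-Z(y)\|<\kappa\big(1+\|A_0\|^2+\operatorname{tr}Z(y)\big)=:\rho_{\max}(y).$$

Substitute $y_k=\lambda_k-\rho$, and consider

$$\sup\{b^Ty:\ \lambda\ge0,\ \rho\ge0,\ Z(y)\succeq0,\ \rho\le\rho_{\max}(y)\}.$$

Every feasible $y$ of (P) occurs here, so the optimal value is unchanged. A strictly feasible $y$ together with $|y|<\rho<\rho_{\max}(y)$ gives (N1). For a direction as in (N2), nonsingularity of (P) gives $y=0$. Then $\rho\le0$, so $\rho=0$ and $\lambda=0$.

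This problem is a positive family whose parameters are the original data and the numbers

$$\kappa(1+\|A_0\|^2+\operatorname{tr}A_0),\qquad\kappa\operatorname{tr}A_k\quad(k\geq 1).$$

These numbers arise from the data by a bounded number of rounds of sums and of the operations in Lemma 3.4. Lemmas 3.2 and 3.3 finish the proof. □

*Proof of Theorem 3.1.* Let $N_j$ be the largest $\nu(f_i)$ among the levels up to $j$, and put $N_0=1$. By Lemma 3.2, each data entry of an SDP of level $j$ has $\nu=O(sN_{j-1})$. There are $O(s^3)$ such entries. Lemmas 3.3 and 3.5 give $N_j\le s^{c'}N_{j-1}$ for an absolute constant $c'$. The theorem follows by induction. □

### 3.2. Main results II: Lifting of dissipation inequalities

Let $\Sigma_1,\dots,\Sigma_r$ be arbitrary systems. For $\Sigma_i=(A,B,C,D)$, call $(p,q)$ *admissible* if $B^Tp+D^Tq=0$, and write

$$\dot p=A^Tp+C^Tq.$$

The dot is only an abbreviation for this linear expression. We consider the following SDP in a vector $\xi$ and symmetric *storage matrices* $Y_i$:

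$$\begin{aligned}\inf\ &c^T\xi\\
\text{subject to }&\sigma_i(\xi;p,q,w)-2p^TY_i\dot p\ge0&&\text{for all admissible }(p,q)\text{ and all }w\quad(i=1,\dots,r),\\
&\sigma_0(\xi;p_1,\dots,p_r,v)+\sum_ip_i^TY_ip_i\ge0&&\text{for all }p_1,\dots,p_r,v.\end{aligned} \tag{K}$$

Each $\sigma_i$ is a quadratic form in the listed vectors, with coefficients affine in $\xi$. The auxiliary vectors $w$ and $v$ may be absent. Strict feasibility means that all the forms are positive definite on the indicated spaces. Let $\Xi$ be the set of $\xi$ that extend to strictly feasible points.

*Condition* 1.

1. Each $\Sigma_i$ is regular;
2. $\Xi$ is nonempty, and $\{\xi\in\Xi:c^T\xi\le\alpha\}$ is bounded for each $\alpha\in\mathbb R$.

Condition 1 does not make (K) nonsingular, as is known from [12]. Suppose $(A-\lambda I)x_0+Bu_0=0$ and $Cx_0+Du_0=0$, with $x_0\ne0$ and $\Re\lambda<0$. Admissible pairs then satisfy $x_0^T\dot p=\lambda x_0^Tp$. So the direction $Y_i=\Re(x_0x_0^*)$ violates (N2). When $D$ is square, the zeros are the eigenvalues of $A-BD^{-1}C$, and this happens on an open set of systems.

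We now describe the lifting for one system, suppressing the index $i$. Let $C$ have $k$ rows and $n$ columns, and use the notation of (3). Write

$$\det(\lambda I-A_F)=\lambda^n+c_1\lambda^{n-1}+\dots+c_n.$$

Let $J_0$ be the companion matrix with $J_0e_j=e_{j+1}$ for $j<n$ and $J_0e_n=-(c_ne_1+\dots+c_1e_n)$. Put

$$J=J_0\otimes I_k,\qquad G=e_1\otimes I_k,\qquad E=\big(C_F^T,\ A_F^TC_F^T,\ \dots,\ (A_F^T)^{n-1}C_F^T\big).$$

Then $J$ is Hurwitz and $(J,G)$ is controllable. By the Cayley–Hamilton theorem,

$$EJ=A_F^TE,\qquad EG=C_F^T. \tag{6}$$

For a *lifted state* $s=(a,x)\in\mathbb R^{nk}\times\mathbb R^n$ and a free input $\zeta\in\mathbb R^k$, define

$$\begin{aligned}u&=-R^{-1}(B^TEa+D^T\zeta),& p&=Ea+Px,& q&=\zeta+C_Fx+Du,\\
\dot s&=\big(Ja+G\zeta,\ -A_Fx-Bu\big).\end{aligned} \tag{7}$$

With $p,q,u,\dot s$ given by (7), the lifted problem in $\xi$ and symmetric matrices $S_i$ is

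$$\begin{aligned}\inf\ &c^T\xi\\
\text{subject to }&\sigma_i(\xi;p,q,w)+|x|^2+|u|^2-2s^TS_i\dot s\ge0&&\text{for all }s,\zeta,w\quad(i=1,\dots,r),\\
&\sigma_0(\xi;p_1,\dots,p_r,v)+\sum_is_i^TS_is_i\ge0&&\text{for all }s_1,\dots,s_r,v.\end{aligned} \tag{L}$$

**Theorem 3.6.** *Under Condition 1, the SDP (L) is nonsingular. It has the same set $\Xi$ and the same optimal value as (K).*

We prove this through three lemmas.

**Lemma 3.7.** *The pair $(p,q)$ in (7) is admissible, and $(E,\ P)\dot s=\dot p$.*

*Proof.* By (3) and the definition of $u$,

$$B^Tp+D^Tq=(B^TEa+D^T\zeta+Ru)+(B^TP+D^TC_F)x=0.$$

Every admissible pair satisfies $\dot p=A_F^Tp+C_F^Tq$. By (3) and (6),

$$(E,\ P)\dot s=A_F^TEa+C_F^T\zeta+(A_F^TP+C_F^TC_F)x+C_F^TDu=A_F^Tp+C_F^Tq.\qquad\square$$

**Lemma 3.8.** *A strictly feasible point of (K) yields a strictly feasible point of (L) with the same $\xi$.*

*Proof.* For each system, let $\widehat K\succ0$ solve $J^T\widehat K+\widehat KJ=-I$, and put

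$$S=(E,\ P)^TY(E,\ P)+\varepsilon\operatorname{diag}(\widehat K,I).$$

At $\varepsilon=0$, Lemma 3.7 shows that the first form in (L) equals

$$\big(\sigma_i-2p^TY\dot p\big)+|x|^2+|u|^2.$$

It is nonnegative and vanishes only if $p,q,w,x,u$ all vanish. In that case $\zeta=0$, and the coefficient of $\varepsilon$ is $-2a^T\widehat KJa=|a|^2$. Finsler's lemma makes the form positive definite for small $\varepsilon>0$.

At $\varepsilon=0$, the last form in (L) is nonnegative and vanishes only if $v=0$. The added term is positive definite in $(s_1,\dots,s_r)$, so this form is positive definite for every $\varepsilon>0$. □

**Lemma 3.9.** *A strictly feasible point of (L) yields a strictly feasible point of (K) with the same $\xi$.*

*Proof.* For each system, let $T$ be the block of $S$ corresponding to $a$. If $(Ea,q)$ is admissible, then the choice $x=0$, $\zeta=q$ in (7) gives $u=0$ and $\dot s=(Ja+Gq,0)$. Hence

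$$\sigma_i(\xi;Ea,q,w)-2a^TT(Ja+Gq)>0 \tag{8}$$

for all nonzero $(a,q,w)$ with $(Ea,q)$ admissible.

The map $E$ need not be onto, so we add a stable copy of the state. Let $K\succ0$ solve $A_FK+KA_F^T=-I$. For $\eta=(a,e)\in\mathbb R^{nk}\times\mathbb R^n$ and $\theta>0$, put

$$\mathcal E\eta=Ea+e,\qquad\mathcal T=\operatorname{diag}(T,\theta K),\qquad\dot\eta=(Ja+Gq,\ A_F^Te).$$

On the space where $(\mathcal E\eta,q)$ is admissible, consider

$$\sigma_i(\xi;\mathcal E\eta,q,w)-2\eta^T\mathcal T\dot\eta=\sigma_i(\xi;\mathcal E\eta,q,w)-2a^TT(Ja+Gq)+\theta|e|^2. \tag{9}$$

By (8) and Finsler's lemma, this form is positive definite for large $\theta$. Likewise,

$$\sigma_0(\xi;\mathcal E_1\eta_1,\dots,\mathcal E_r\eta_r,v)+\sum_i\eta_i^T\mathcal T_i\eta_i \tag{10}$$

is positive definite for large $\theta$. Indeed, when the components $e$ of all the $\eta_i$ vanish, it is the last form of (L) restricted to $x_1=\dots=x_r=0$. Fix a $\theta$ for which (9) and (10) are positive definite.

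By (10), each $\mathcal T$ is positive definite on $\ker\mathcal E$. Since $\mathcal E$ is onto, the formula

$$p^TYp=\min\{\eta^T\mathcal T\eta:\mathcal E\eta=p\}$$

defines a symmetric matrix $Y$. The minimizer $\eta(p)$ is linear in $p$ and satisfies $\mathcal T\eta(p)=\mathcal E^TYp$.

Let $(p,q)$ be admissible and take $\eta=\eta(p)$. By (6), $\mathcal E\dot\eta=A_F^Tp+C_F^Tq=\dot p$. Therefore $\eta^T\mathcal T\dot\eta=p^TY\dot p$. Substituting the minimizers into (9) and (10) shows that $(\xi,Y_1,\dots,Y_r)$ is strictly feasible in (K). □

*Proof of Theorem 3.6.* By Lemmas 3.8 and 3.9, the two problems have the same set $\Xi$. Both are convex and strictly feasible, so both have optimal value $\inf_{\xi\in\Xi}c^T\xi$. It remains to verify (N2) for (L).

Let $(\xi,S_1,\dots,S_r)$ satisfy the homogeneous constraints, with $c^T\xi\le0$. Adding its positive multiples to a strictly feasible point gives a ray of strictly feasible points along which the objective does not increase. Condition 1 forces $\xi=0$. The homogeneous constraints now say that each $S=S_i$ satisfies

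$$S\succeq0,\qquad s^TS\dot s\le0\quad\text{for all }s,\zeta. \tag{11}$$

Regard (7) as a differential equation in a time variable $\tau$, and fix $s_0=(a_0,x_0)$. By controllability, an input $\zeta$ supported on $[-1,0]$ steers $a$ from zero to $a_0$, with $a(\tau)=0$ for $\tau\le-1$. Solve for $x$ backward from $x(0)=x_0$. For $\tau<-1$ we have $u=0$, so

$$x(\tau)=e^{-A_F(\tau+1)}x(-1)\to0\qquad(\tau\to-\infty).$$

By (11), $s^TSs$ is nonincreasing along this trajectory, and it tends to zero at $-\infty$. Thus $s_0^TSs_0\le0$. Since $s_0$ is arbitrary and $S\succeq0$, we obtain $S=0$. □

### 3.3. A single family for all instances

**Theorem 3.10.** *Fix $r$ and the dimensions in (K), and let $N$ be their sum. Let $t$ consist of the matrices of the $\Sigma_i$, the coefficients of the $\sigma_i$, and $c$. On the set of all $t$ satisfying Condition 1, the optimal value of (K) is represented by a linear family of size polynomial in $N$.*

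*Proof.* We compute the optimal value in the following rounds.

1. Form the data of the SDPs in Lemma 2.2, with $W=I$ and with $W=I+vv^T$ for $v=e_j$ and $v=e_j+e_l$. These data are polynomials in $t$ of degree at most two.
2. Take the optimal values of these nonsingular SDPs. The entries of each $P$ are rational linear combinations of them.
3. Form $R^{-1}$, $F$, $A_F$ and $C_F$.
4. Form $E$ and the characteristic polynomial of $A_F$.
5. Form the data of (L). These are polynomials of bounded degree, with polynomially many terms, in the preceding quantities.
6. Take the optimal value of (L), which is nonsingular by Theorem 3.6.

Each round consists of a bounded number of layers of sums and of the operations in Lemmas 3.4 and 3.5. By Lemmas 3.2 and 3.3, each layer multiplies the bound on $\nu$ by at most a polynomial in $N$. The total number of layers is an absolute constant. Theorem 3.6 identifies the result with the optimal value of (K). □

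## 4. Application to $H_\infty$ control problems

Take the two systems $\Sigma_1,\Sigma_2$ of Section 1.1. Let $\xi=\gamma$ be a scalar and $c=1$, and put

$$\begin{aligned}\sigma_1&=\gamma(|q|^2+|w|^2)-2w^T(B_1^Tp+D_{11}^Tq),\\
\sigma_2&=\gamma(|q|^2+|w|^2)-2w^T(C_1p+D_{11}q),\\
\sigma_0&=2p_1^Tp_2.\end{aligned} \tag{12}$$

Then (K) is the standard SDP for output feedback. We use the following theorem of Gahinet–Apkarian [4] and Iwasaki–Skelton [5]. Suppose $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable. An internally stabilizing controller with closed-loop norm less than $\gamma$ exists if and only if $\gamma\in\Xi$, and it can be computed from a strictly feasible point. The corresponding statement for state feedback uses only $\Sigma_1$ and $\sigma_1$, with $\sigma_0=0$.

*Proof of Theorem 1.1.* For a regular plant, stabilizing controllers exist, so $\Xi$ is nonempty. Setting $p=q=0$ shows that $\Xi\subset(0,\infty)$. Hence Condition 1 holds, and (K) has optimal value $\gamma^*$. The data of (K) are affine in the plant matrices. Theorem 3.10 gives the required family. The proof for state feedback is the same. □

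**Corollary 4.1.** *For a regular plant, the SDP (L) with the forms (12) is nonsingular and attains the optimal value $\gamma^*$. Moreover:*

1. *Each strictly feasible point of (L) with objective value $\gamma$ yields an internally stabilizing controller with closed-loop norm less than $\gamma$.*
2. *For each compact set of regular plants there are $\varepsilon_0,M>0$ with the following property. For a plant in this set, changing the data entries of (L) arbitrarily by at most $\varepsilon\le\varepsilon_0$ changes its optimal value by at most $M\varepsilon$. The same holds for the family of Theorem 1.1.*

*The corresponding statements hold for state feedback.*

*Proof.* The opening assertion is Theorem 3.6. Part 1 follows from Lemma 3.9 and [4, 5]. For part 2, Lemma 2.2 shows that $P$ depends continuously on the plant. So the data range over a compact subset of the open set of nonsingular data, on which the optimal value is locally Lipschitz. □

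The perturbations in part 2 need not preserve any structure. In particular, they cover errors in the computed Riccati solutions.

*Example* 4.2. For the plant (2), the only invariant zero of $\Sigma_1$ is $-1$, and $\Sigma_1$ is regular. We find

$$P=\begin{pmatrix}0&0\\0&9\end{pmatrix},\quad A_F=\begin{pmatrix}-1&-1\\0&-1\end{pmatrix},\quad C_F=\begin{pmatrix}0&-3\\0&3\end{pmatrix},\quad E=\begin{pmatrix}0&0&0&0\\-3&3&3&-3\end{pmatrix}.$$

The lifted SDP has one $6\times6$ matrix variable, the scalar $\gamma$, and two constraints of orders $10$ and $6$. It is nonsingular and attains the value $\sqrt5$, which the standard SDP does not attain [8, Appendix A].

The first rows of $E$ and $P$ vanish, so the first component of $p$ is zero in (7). Facial reduction removes this same component. Here no dimension changes when the plant moves, because $E$ and $P$ vary continuously and their ranks are never used.

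The same formulation therefore covers all small perturbations of (2). These include the six entrywise perturbations that change the minimal face, for which continuity was observed numerically in [8, Remark 4.9].

*Remark* 4.3. Neither rank condition in the definition of regularity can be dropped. Consider the plants

$$\dot x=-\varepsilon x+w_1+u,\qquad z=u,\qquad y_{\rm m}=x+w_2,$$

and

$$\dot x=-x+u,\qquad z=x+w+\varepsilon u,\qquad y_{\rm m}=w.$$

For $\varepsilon>0$, both are regular and have $\gamma^*=0$. Take $u=0$ in the first, and take the stable controller $-\big((s+1)^{-1}+\varepsilon\big)^{-1}$ in the second, where $s$ is the Laplace variable.

At $\varepsilon=0$, the first plant has an imaginary zero, and every stable closed loop has gain $1$ from $w_1$ to $z$ at frequency zero. The second has $D_{12}=0$, and every closed loop has gain $1$ at infinite frequency. In both cases $\gamma^*\ge1$. The value of a linear family is continuous at each parameter where it is nonsingular. So no linear family, of any size, represents $\gamma^*$ on the regular plants together with one of these limit plants.

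## 5. Conclusions

Stable invariant zeros make the standard $H_\infty$ SDP singular, but they do not obstruct a nonsingular formulation. After two Riccati equations are solved, an explicit lifting removes the singularity for all regular plants in the same way. The composition theorem then absorbs the Riccati equations into a single SDP of polynomial size with data affine in the plant. The same holds for every problem (K) that satisfies Condition 1.

Three questions remain. We do not know the least size of a family as in Theorem 1.1. We do not know whether the bound $s^{c\ell}$ in Theorem 3.1 can be replaced by a polynomial in $s$ alone. Finally, the companion matrix $J_0$ was chosen for its simplicity, and a numerical study should compare other bases for the lifted state.
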